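# Covariance Operator Estimation without Sparsity: Monotonicity, Line Integrals, and Long-Range Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the covariance operator of a Gaussian field on $[0,1]^d$, $d\ge2$, whose covariance with any given point decreases along each ray from that point. No smoothness, stationarity, or rate of decay is assumed. In the plane, if the rows of the kernel have integral at most $s$, the minimax error in operator norm from $N\le1/s$ samples is $sN^{-1/4}$, up to powers of $\log(1/s)$. Under an additional envelope condition, the rate is $sN^{-1/(2d)}$ in every dimension $d\ge2$, and an explicit averaging estimator has the optimal sample complexity $\log(1/s)$. The results cover long-range fields for which thresholding and tapering need as many samples as the sample covariance.

## 1 Introduction

Al-Ghattas, Chen, Sanz-Alonso and Waniorek [1] showed that thresholding estimates the covariance operator of a field with lengthscale $\lambda$ from $\log(\lambda^{-d})$ samples, whereas the sample covariance needs $\lambda^{-d}$. They make two structural assumptions on the kernel $k$. The first is sparsity: $\sup_x\int|k(x,y)|^q\,dy\le R_q^q$ for some $q<1$. The second is that $k$ is a positive, decreasing function of distance. Their error bound $R_q^q\rho^{1-q}$ at threshold $\rho$ comes from the first assumption and does not decay when $q=1$. The second is used to evaluate the quantities in that bound. We ask whether these roles can be exchanged: *does monotonicity give an exponential gain at the endpoint $q=1$, even without isotropy or stationarity?*

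Our first contribution is a positive answer in the plane, with the minimax rate up to logarithms, and the same answer in higher dimensions under an envelope condition. The minimax theory for sparse matrices [4, 5] and for sparse or banded operators [2, 3] needs a rate of decay. The wavelet estimators of [6] and the hierarchical low-rank estimators of [7] allow long-range correlations, and rely instead on smoothness or low rank away from the diagonal. For linearly ordered variables, monotonicity was proposed as a covariance regularizer in [8], and [9] studies monotone matrices in Frobenius loss. The difficulty for $d\ge2$ is that monotonicity controls $k(x,y)$ in only two of its $2d$ directions, those along the line through $x$ and $y$. We recover the missing regularity at the level of the operator, from the smoothing property of the X-ray transform.

Our second contribution is to show that both hypotheses are needed. Without monotonicity, the sample complexity is of order $1/s$; compare the failure at $q=1$ noted in [10]. With monotonicity but only a bound on the operator norm, the error barely decreases until $N$ is polynomial in $1/s$.

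Our third contribution is a simple estimator, which averages the sample covariance over boxes whose size is proportional to their distance from the diagonal. The partition is that of hierarchical matrices [11], and it is analogous to Birgé's histogram for decreasing densities [12]. The estimator needs no lengthscale, and its sample complexity is logarithmic for every isotropic decreasing kernel.

Section 2 states the results. Sections 3, 4 and 5 prove them, and Section 6 lists open questions.

**Notation.** We identify a kernel with its integral operator. Then $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the $L^p$ norm and $L^2$ inner product of functions or kernels. The constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d$, unless stated otherwise.

## 2 Main Results

### 2.1 Minimax Estimation of Monotone Covariance Operators

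Let $u_1,\dots,u_N$ be i.i.d. measurable centered Gaussian fields on $D=[0,1]^d$, $d\ge2$, with Borel covariance function $k$. Let $\widehat k=N^{-1}\sum_l u_l\otimes u_l$. Fix $0<s\le1$ and write
$$L:=\log(e/s),\qquad \sigma:=s/\sqrt N.$$

**Assumption 2.1.**

(i) $k(x,x)\le1$ for all $x$.

(ii) $k$ is *monotone*: $0\le k(x,y)\le k(x,z)$ whenever $z$ lies on the segment $[x,y]$.

(iii) $\sup_x\int_Dk(x,y)\,dy\le s$.

**Assumption 2.2.** There is a nonincreasing $\kappa\ge0$ with $k(x,y)\le\kappa(|x-y|)$ and $\int_{\mathbb R^d}\kappa(|z|)\,dz\le s$.

Let $\mathcal M(s)$ be the class of covariance functions satisfying Assumption 2.1, and let $\mathcal E(s)$ be the subclass also satisfying Assumption 2.2. Conditions (i) and (iii) are those of [1, Assumption 2.1] at $q=1$, and (iii) gives $\|k\|\le s$ by the Schur test.

Any mixture of kernels $\mathbf 1_F\otimes\mathbf 1_F$ with $F$ convex is monotone. Thus $\mathcal M(s)$ contains fields made of crossing filaments with unknown positions, widths and orientations.

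For a class $\mathcal K$, let $\mathfrak R_N(\mathcal K):=\inf_{\widetilde k}\sup_{k\in\mathcal K}\mathbb E\|\widetilde k-k\|$, where the infimum is over all estimators.

**Theorem 2.3.** *Let $1\le N\le1/s$. Suppose that $\mathcal K=\mathcal M(s)$ and $d=2$, or that $\mathcal K=\mathcal E(s)$ and $d\ge2$. Then*
$$N^{-\frac1{2d}}+\Big(1\wedge\sqrt{L/N}\Big)\ \lesssim\ \frac{\mathfrak R_N(\mathcal K)}{s}\ \lesssim\ L^8N^{-\frac1{2d}}.$$

Since $\|k\|\ge\iint k$, this is a relative error whenever $s$ is comparable to the average row integral. If the field also has unit variance, $N\le1/s$ is the range in which the sample covariance is inconsistent [13]. The upper bound is attained by a minimum distance estimator that uses $s$. We do not claim that it can be computed efficiently, and the power of $L$ is not optimized.

### 2.2 Necessity of the Assumptions

**Theorem 2.4.** *Let $d\ge2$.*

*(A) Let $\mathcal K$ be defined as $\mathcal E(s)$, with monotonicity weakened to $k\ge0$. Then $\mathfrak R_N(\mathcal K)\gtrsim s$ for all $N\le1/s$.*

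*(B) Let $\mathcal K$ be defined as $\mathcal M(s)$, with (iii) weakened to $\|k\|\le s$. Then $\mathfrak R_N(\mathcal K)\gtrsim s/L$ for all $N\le s^{-1/2}$.*

Part (B) excludes every bound of the form $sL^CN^{-c}$ on the larger class. The obstruction is a family of thin filaments meeting at one point.

### 2.3 Small Lengthscale Regime

Dyadic cubes of level $j$ have side $2^{-j}$. A product $Q\times Q'$ of two such cubes is a *near box* if their closures meet. It is a *far box* if it is not near but the product of the parents is. The far boxes of all levels partition $D\times D$ up to a null set.

For an integer $i\ge1$, define $\Pi_i\widehat k$ as follows: on each far box of level $j$, replace $\widehat k$ by its averages over products of cubes of level $j+i$.

**Theorem 2.5.** *If $k\in\mathcal E(s)$ and $N\ge2^{id}L$, then*
$$\big(\mathbb E\|\Pi_i\widehat k-k\|^2\big)^{1/2}\lesssim s\Big(i\,2^{-i/2}+\sqrt{i\,2^{id}L/N}\Big).$$

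Error $\varepsilon s$ is therefore reached with $C(\varepsilon)L$ samples, and the choice of $i$ depends only on $\varepsilon$. The order $L$ is optimal by Theorem 2.3.

If $k(x,y)=\kappa(|x-y|)\le1$ is isotropic and monotone, then
$$\int_{|z|\le\sqrt d}\kappa\lesssim\int_{|z|\le1/2}\kappa\lesssim\iint k\le\|k\|.$$
So when $\|k\|$ is small, $k\in\mathcal E(s)$ with $s\asymp\|k\|$, however slowly $\kappa$ decays. Consider for example
$$k_\lambda(x,y)=\big(1+|x-y|^2/\lambda^2\big)^{-\beta/2}.$$
For $\beta>d$, the exponent of $N^{-1}$ guaranteed for thresholding in [1] is below $(\beta-d)/(2\beta)$, and that for tapering in [2] is $(\beta-d)/(2\beta-d)$. Both vanish as $\beta\downarrow d$, while ours do not depend on $\beta$. For $\beta<d$ we have $\|k_\lambda\|\asymp\lambda^\beta$, and those methods give no gain.

**Proposition 2.6.** *Let $k=k_\lambda$ with $0<\beta<d$. Let $\widetilde k(x,y)=\chi(x,y,|\widehat k(x,y)|)\,\widehat k(x,y)$, where $\chi$ is any deterministic measurable function with values in $[0,1]$. There is $c=c(\beta,d)>0$ such that, if $\lambda\le c$ and $N\le c\lambda^{-\beta}$, then $(\mathbb E\|\widetilde k-k\|^2)^{1/2}\ge c\|k\|$.*

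This covers hard and soft thresholding at deterministic levels, tapering, and their combinations. By Theorem 2.5, averaging needs only order $\log(1/\lambda)$ samples for the same field, and it makes no use of stationarity.

## 3 Minimax Estimation of Monotone Covariance Operators

This section proves the upper bound in Theorem 2.3. We expand a kernel along lines, show that its norm is certified by a small family of linear tests, and fit the data on those tests.

### 3.1 Expansion along Lines

Fix a far box of level $j$. Dilate space by $2^j$ and multiply kernels by $2^{-jd}$. This preserves operator norms, inner products of kernels, row integrals and monotonicity. After an isometry, the box is $Q\times Q'$, where $Q=[0,1]^d$ and $Q'\subset[2,4]\times[-3,4]^{d-1}$ is a unit cube.

We say that $T$ has *amplitude $A$* if $T=(k_1-k_2)\mathbf 1_{Q\times Q'}$, where $k_1,k_2$ are rescaled monotone kernels bounded by $A$ on the box.

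Parametrize lines by $\ell=(a,b)\in\mathbb R^{d-1}\times[-4,4)^{d-1}$, with $\ell(t)=(t,a+bt)$ and $d\ell=da\,db$. The variables $(\ell,t,t')$ parametrize almost every $(x,y)=(\ell(t),\ell(t'))\in Q\times Q'$, with Jacobian $(t'-t)^{d-1}\asymp1$.

In this section $n,n',m,m'$ range over $\{1,2,4,\dots\}$. Let $\mathcal H_1=\{\mathbf 1_{[0,1]}\}$. For $n\ge2$, let $\mathcal H_n$ be the $L^2$-normalized Haar functions on $[0,1]$ with support of length $2/n$. Define $\mathcal H'_{n'}$ likewise on the first side of $Q'$. Below, $h\in\mathcal H_n$ and $h'\in\mathcal H'_{n'}$, and each statement about $Q$ has a counterpart for $Q'$. Set
$$X_hv(\ell)=\int h(t)v(\ell(t))\,dt,\qquad c_{hh'}(\ell)=\iint T(\ell(t),\ell(t'))(t'-t)^{d-1}h(t)h'(t')\,dt\,dt'.$$
For $v\in L^2(Q)$ and $w\in L^2(Q')$, Parseval's identity on each line gives
$$\langle v,Tw\rangle=\sum_{n,n'}\sum_{h,h'}\int c_{hh'}\,X_hv\,X_{h'}w\,d\ell.\tag{3.1}$$

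If $\|f\|_\infty+\operatorname{Var}(f)\le V$, where $\operatorname{Var}$ is total variation, then $\sum_h|\langle f,h\rangle|\lesssim Vn^{-1/2}$. By monotonicity and convexity of the cubes, this applies to $T(\ell(t),\ell(t'))(t'-t)^{d-1}$ in each variable, with $V\lesssim A$. Since $\|h\|_1\lesssim n^{-1/2}$,
$$\max_{h'}\sum_h|c_{hh'}(\ell)|+\max_h\sum_{h'}|c_{hh'}(\ell)|\lesssim A(nn')^{-1/2}.\tag{3.2}$$

Let $t_h$ be the left endpoint of the support of $h$. For $m\ge n$, partition the lines into *cells*, on each of which $a+bt_h$ ranges over a dyadic cube of side $1/m$ and $b$ over one of side $n/m$. Let $\mathsf E_{h,m}$ average over these cells, put $\mathsf E_{h,n/2}=0$, and define
$$Y_{h,m}=(\mathsf E_{h,m}-\mathsf E_{h,m/2})X_h.$$
Let $\mathcal I$ be the set of pairs $(h,\omega)$ such that $Y_{h,m}v$ is nonzero on the cell $\omega$ for some $v\in L^2(Q)$. These cells lie in a bounded set, so $\log|\mathcal I|\lesssim\log(2m)$.

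The next lemma rests on the classical half-derivative gain of the X-ray transform [14], which also underlies velocity averaging [15].

**Lemma 3.1.** *Let $v\in L^2(Q)$.*

*(A) $\sum_h\|X_hv\|_2^2\lesssim\|v\|_2^2$. If $v$ has mean zero on every dyadic cube of side $2^{-i}$, then also $\sum_h\|X_hv\|_2^2\lesssim n2^{-i}\|v\|_2^2$.*

*(B) $\sum_h\|Y_{h,m}v\|_2^2\lesssim(n/m)\|v\|_2^2$.*

*(C) $\sum_h\|Y_{h,m}v\|_1\lesssim\sqrt n\,\|v\|_1$. Pointwise, $|Y_{h,m}v|\lesssim m^{(d-1)/2}\|v\|_2$ and $\sum_h|Y_{h,m}v|^2\lesssim\|v\|_\infty^2$.*

*Proof.* We have $|X_hv(\ell)|^2\le\int_{\operatorname{supp}h}v(\ell(t))^2dt$. Integrating over all lines gives the first claim in (A), and averaging over a cell gives the second claim in (C). The other two claims in (C) follow from $|h|\le\sqrt n$ and $\|h\|_1\lesssim n^{-1/2}$, because the supports are disjoint and number at most $n$.

Let $Xf(\ell)=\int f(\ell(t))\,dt$. Its Fourier transform in $a$ is $\mathcal Ff(-b\cdot\zeta,\zeta)$. Integrating over $b$, first in the direction of $\zeta$, and using $|b\cdot\zeta|\lesssim|\zeta|$, we get
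$$\|Xf\|_2^2\lesssim\int|\mathcal Ff(\xi)|^2|\xi|^{-1}d\xi.\tag{3.3}$$
For the second claim in (A) we may assume $n\le2^i$. Then $f=hv$ has mean zero on the same cubes as $v$. Duality and Poincaré's inequality give $\int|\mathcal Ff|^2|\xi|^{-2}\lesssim4^{-i}\|f\|_2^2$. By (3.3) and Cauchy–Schwarz, $\|X_hv\|_2^2\lesssim2^{-i}\|hv\|_2^2$. Now use $\sum_h\|hv\|_2^2\le n\|v\|_2^2$.

For $m=n$, (B) follows from (A). For $m>n$,
$$\|Y_{h,m}v\|_2^2\le\|(I-\mathsf E_{h,m/2})X_hv\|_2^2\lesssim\sup_e\|X_hv(\cdot+e)-X_hv\|_2^2,$$
where $e=(a_0,b_0)$ ranges over differences of two lines in one cell. In particular $|a_0+b_0t|\lesssim1/m$ on the support of $h$. The last difference equals $Xf$ for
$$f(t,z)=h(t)\,[v(t,z+a_0+b_0t)-v(t,z)].$$
Apply (3.3), bound $|\xi|^{-1}$ by $|\zeta|^{-1}$, and use Plancherel in $t$ together with $|e^{\mathrm i\theta}-1|^2\le2|\theta|$. This gives $\|Xf\|_2^2\lesssim m^{-1}\|hv\|_2^2$, and (B) follows. ∎

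For $\pi=(n,m,n',m')$ define the bilinear form
$$B_\pi(v,w)=\sum_{h,h'}\int c_{hh'}\,Y_{h,m}v\,Y_{h',m'}w\,d\ell.$$
The Schur test on each line, (3.2) and Lemma 3.1(B) give $\|B_\pi\|\lesssim A(mm')^{-1/2}$. Hence, for $\bar m\ge1$,
$$\Big|\langle v,Tw\rangle-\sum_{\pi:\,m,m'\le\bar m}B_\pi(v,w)\Big|\lesssim A\,\bar m^{-1/2}\log(2\bar m)\,\|v\|_2\|w\|_2.\tag{3.4}$$

Finally, functions $g_h,g'_{h'}$ of the line define a kernel on the box by $W(\ell(t),\ell(t'))=\sum_{h,h'}g_h(\ell)g'_{h'}(\ell)h(t)h'(t')$. It satisfies
$$\langle T,W\rangle=\sum_{h,h'}\int c_{hh'}g_hg'_{h'}\,d\ell,\qquad\|W\|_2^2\lesssim\int\Big(\sum_hg_h^2\Big)\Big(\sum_{h'}(g'_{h'})^2\Big)d\ell.\tag{3.5}$$

### 3.2 Testing the Operator Norm

Put $\eta:=sN^{-1/(2d)}$. Since $N\le1/s$, we have $\log(1/\eta)\lesssim L$. Call a finite set of kernels $\mathcal T=\bigcup_{1\le K\le CN}\mathcal T_K$ *admissible* if
$$|\mathcal T_K|\le e^{CLK}\qquad\text{and}\qquad\|W\|_2\le K^{-1/2}\quad\text{for }W\in\mathcal T_K.$$
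Write $\|T\|_*=\max_{W\in\mathcal T}|\langle T,W\rangle|$.

**Proposition 3.2.** *In either setting of Theorem 2.3, each far box carries an admissible set such that, for every restriction $T$ to the box of a difference of two members of $\mathcal K$,*
$$\|T\|\lesssim L^6\eta\,\big(1+\|T\|_*/\sigma\big).$$

*Proof for $\mathcal M(s)$ and $d=2$.* After rescaling, $T$ has amplitude 1. Use (3.4) with $\bar m=\eta^{-2}$, which leaves $O(L^4)$ forms. Since $\eta^2=s\sigma$, it suffices to prove for each of them that
$$\|B_\pi\|\lesssim\eta+L\sqrt{s\|T\|_*}.\tag{3.6}$$
Define an $\mathcal I\times\mathcal I'$ matrix by
$$M_{(h,\omega),(h',\omega')}=\sqrt{mm'}\int_{\omega\cap\omega'}c_{hh'}\,d\ell.$$
Then $B_\pi(v,w)=\mathbf x^\top M\mathbf y$, where $\mathbf x_{(h,\omega)}=m^{-1/2}Y_{h,m}v|_\omega$ and $\mathbf y$ is defined likewise. Cells have area $n/m^2$, so Lemma 3.1(B) gives $|\mathbf x|\lesssim\|v\|_2$ and $|\mathbf y|\lesssim\|w\|_2$. Thus $\|B_\pi\|\lesssim\|M\|$.

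*Step 1: row and column sums.* Extend $\bar k=k_1+k_2$ by zero outside the rescaled domain, and for $t\in[0,1]$ put
$$\mu(\ell,t)=2\int_{3/2}^2\bar k(\ell(t),\ell(\tau))\,d\tau.$$
The points $\ell(\tau)$ lie between $Q$ and $Q'$. By monotonicity, $\bar k(\ell(t),\ell(t'))\le\mu(\ell,t)$ on the box. The argument for (3.2) therefore gives
$$\sum_{h'}|c_{hh'}(\ell)|\lesssim(n')^{-1/2}\int|h(t)|\,\mu(\ell,t)\,dt.$$
With the point $\ell(t)$ held fixed, Assumption 2.1(iii) and $\tau-t\ge1/2$ give $\int\mu(\ell,t)\,db\le8s$. For $t\in\operatorname{supp}h$ and $\ell\in\omega$, the height $a+bt$ stays in an interval of length $3/m$. Hence $\int_\omega\mu(\ell,t)\,d\ell\lesssim s/m$.

The same argument, with $\tau\in[1,3/2]$, applies on the side of $Q'$. The absolute row and column sums of $M$ are therefore at most constant multiples of, respectively,
$$\alpha=s\sqrt{\frac{m'}{mnn'}},\qquad\alpha'=s\sqrt{\frac m{m'nn'}}.$$
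In particular $\|M\|\lesssim s(nn')^{-1/2}$, which proves (3.6) if $nn'\ge\sqrt N$. From now on assume $nn'<\sqrt N$, and set $\gamma=\alpha\vee\alpha'$.

*Step 2: localization.* By symmetry assume $\rho:=n'/m'\ge n/m$. Every cell has diameter $O(\rho)$. Tile the $(a,b)$-plane by squares of side $\rho$, and group the indices by the square containing the center of their cell. Each block row and block column of $M$ then has $O(1)$ nonzero blocks, so some block has norm $\gtrsim\|M\|$. The number of its columns is at most
$$Cn'\rho^2\big/\big(n'/(m')^2\big)=C(n')^2\le CN.$$

*Step 3: sign vectors.* We reduce to sign vectors, in the spirit of [16]. Let $z_1\ge z_2\ge\cdots$ be the sorted absolute coordinates of a unit vector in $\mathbb R^p$, with $z_{p+1}=0$. The vector is a combination of normalized $\{0,\pm1\}$-vectors with total weight
$$\sum_l(z_l-z_{l+1})\sqrt l=\sum_lz_l\big(\sqrt l-\sqrt{l-1}\big)\le\sqrt{\log(ep)}.$$
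Apply this to the top singular vectors of the block from Step 2. We obtain $\{0,\pm1\}$-vectors $\mathbf x,\mathbf y$, with support sizes $K\le K^+$ in some order, such that
$$\mathbf x^\top M\mathbf y=\theta\sqrt{KK^+},\qquad\theta\gtrsim\|M\|/L,\qquad K\le CN.$$
Step 1 gives $\theta\sqrt{KK^+}\lesssim\gamma K$. In the vector with the larger support, keep only the $K$ coordinates that contribute most to $\mathbf x^\top M\mathbf y$. Both supports now have size $K$, and
$$\mathbf x^\top M\mathbf y\ge\theta K\sqrt{K/K^+}\gtrsim K\theta^2/\gamma.\tag{3.7}$$

*Step 4: the tests.* Given any $\{0,\pm1\}$-vectors $\mathbf x,\mathbf y$ with supports of size $K\le CN$, use (3.5) with
$$g_h=\sqrt m\sum_\omega\mathbf x_{(h,\omega)}\mathbf 1_\omega,\qquad g'_{h'}=\sqrt{m'}\sum_{\omega'}\mathbf y_{(h',\omega')}\mathbf 1_{\omega'}.$$
Then $\langle T,W\rangle=\mathbf x^\top M\mathbf y$. Since $\int\sum_hg_h^2=Kn/m$ and $\sum_{h'}(g'_{h'})^2\le m'n'$, we have $\|W\|_2^2\lesssim K(s/\alpha')^2$. By symmetry the same bound holds with $\alpha$, and hence with $\gamma$.

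Put all the kernels $c\gamma W/(sK)$, for all $\pi$, into $\mathcal T_K$. The resulting set is admissible and does not depend on $T$. By (3.7), $\|T\|_*\gtrsim\theta^2/s$, which proves (3.6). ∎

*Proof for $\mathcal E(s)$ and $d\ge2$.* Now $T$ has amplitude $2^{-jd}\kappa(2^{-j})\lesssim s$. For $p\in\{1,2,4,\dots\}$ let
$$\mathcal V_p=\{v:\|v\|_\infty\le p,\ \|v\|_1\le1/p\}.$$
This is a weakly compact subset of the unit ball of $L^2(Q)$. Define $\mathcal V'_{p'}$ likewise on $Q'$.

Splitting a unit vector by the size of its values writes it as $2\sum_pv_p$ with $v_p\in\mathcal V_p$. Since $|\langle v_p,Tw_{p'}\rangle|\lesssim s/(pp')$, the terms with $p\vee p'>N$ contribute $O(\eta)$. Apply (3.4) to the other terms, with $\bar m=N^{1/d}=(s/\eta)^2$. It remains to prove, for each of $O(L^6)$ choices of $(\pi,p,p')$, that
$$\sup_{\mathcal V_p\times\mathcal V'_{p'}}B_\pi\lesssim\eta+(\eta/\sigma)\|T\|_*.\tag{3.8}$$

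Let $\phi_{h,\omega}\in L^2(Q)$ represent the functional $v\mapsto Y_{h,m}v|_\omega$. For $w\in\mathcal V'_{p'}$, the functional $B_\pi(\cdot,w)$ is represented by $G_w=\sum_{\mathcal I}\nu_{h,\omega}\phi_{h,\omega}$, where $\nu_{h,\omega}=\sum_{h'}\int_\omega c_{hh'}Y_{h',m'}w\,d\ell$. By (3.2) and Lemma 3.1(C),
$$\|\phi_{h,\omega}\|_2\lesssim m^{(d-1)/2},\qquad\sum|\nu_{h,\omega}|\le\bar\nu:=\frac{Cs}{p'\sqrt n}.$$
Set
$$\Gamma=\frac{s^2}{\eta^2}\max\Big\{\frac{m^{d-1}}{n(p')^2},\ \frac{(m')^{d-1}}{n'p^2}\Big\}\le N.$$
If $\Gamma\le1$, then $\|G_w\|_2\lesssim\eta$ and (3.8) holds.

Otherwise let $K=\lceil\Gamma\rceil$, and use Maurey's sampling argument [17]. The function $G_w$ is the mean of a random element of $\{0,\pm\bar\nu\phi_{h,\omega}\}$, and an average of $K$ independent copies has mean squared error $O(\eta^2)$. So $G_w$ is within $O(\eta)$ of the set $\mathcal G$ of all such averages. This set does not depend on $T$, and $|\mathcal G|\le e^{CLK}$.

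For each $G\in\mathcal G$, fix a maximizer $v_G$ of $\langle\cdot,G\rangle$ on $\mathcal V_p$. If $G$ approximates $G_w$, then $B_\pi(v,w)\le B_\pi(v_G,w)+C\eta$ for all $v\in\mathcal V_p$. Repeating this in the second argument reduces the supremum in (3.8), up to $O(\eta)$, to $e^{CLK}$ fixed pairs $(v,w)$.

For each pair, use (3.5) with $g_h=Y_{h,m}v$ and $g'_{h'}=Y_{h',m'}w$. Then $\langle T,W\rangle=B_\pi(v,w)$. By Lemma 3.1(B) and (C),
$$\|W\|_2^2\lesssim\min\Big\{\frac{n(p')^2}m,\frac{n'p^2}{m'}\Big\},\qquad\text{so}\qquad K\|W\|_2^2\lesssim\frac{s^2}{\eta^2}\,\bar m^{d-2}=\frac{\eta^2}{\sigma^2}.$$
Putting the kernels $c\sigma W/\eta$ into $\mathcal T_K$ gives an admissible set and proves (3.8). ∎

### 3.3 Proof of the Upper Bound in Theorem 2.3

**Lemma 3.3.** *If $\|k\|\le s$ and $\|W\|\le\sqrt N/4$, then $\log\mathbb E\exp(\langle\widehat k-k,W\rangle/\sigma)\le2\|W\|_2^2$.*

*Proof.* We may take $W$ symmetric. Then $\langle u_1,Wu_1\rangle$ has the law of $\sum_l\mu_l\xi_l^2$, with $\xi_l$ i.i.d. standard normal, $|\mu_l|\le s\|W\|$ and $\sum\mu_l^2\le s^2\|W\|_2^2$. Apply the bound $\log\mathbb Ee^{t(\xi^2-1)}\le2t^2$, valid for $|t|\le1/4$, with $t=\mu_l/(s\sqrt N)$. Then sum over $l$ and over the $N$ samples. ∎

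Let $J\lesssim L$ be the least integer $J\ge2$ with $2^{-Jd}\le\eta$. Let $\|\cdot\|_\star$ be the maximum of the seminorms $\|\cdot\|_*$ over all far boxes of level at most $J$. There are at most $e^{CL}$ such boxes.

For $W\in\mathcal T_K$, Lemma 3.3 applied to $\pm cKW$ gives
$$\mathbb P\big(|\langle\widehat k-k,W\rangle|>\sigma x\big)\le2\exp(-cKx+2c^2K).$$
A union bound over $W$, $K$ and the boxes yields $\mathbb E\|\widehat k-k\|_\star\lesssim\sigma L$.

Enumerate a countable $L^2$-dense subset of $\mathcal K$. Let $\check k$ be its first element that minimizes $\|\widehat k-\cdot\|_\star$ over $\mathcal K$ to within $\sigma$. Then $\|\check k-k\|_\star\le2\|\widehat k-k\|_\star+\sigma$.

The restriction of $\check k-k$ to the near boxes of level $J$ has norm $O(\eta)$, by the Schur test and $|\check k-k|\le1$. Its restriction to the far boxes of one level has norm at most $7^d$ times the largest norm on a box. Proposition 3.2 now gives
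$$\mathbb E\|\check k-k\|\lesssim\eta+JL^6\eta(1+L)\lesssim L^8\eta.\qquad∎$$

## 4 Lower Bounds

We use Fano's lemma and the following consequence of Assouad's lemma [18, Chapter 2]. Suppose that the laws of the data are indexed by $\epsilon\in\{0,1\}^p$, and that changing one coordinate costs Kullback–Leibler divergence at most $1/2$. Let $e_1,\dots,e_p$ be orthogonal functions of norm at least $\delta$. Then every estimator of $\sum\epsilon_\nu e_\nu$ has worst-case expected $L^2$ error $\gtrsim\delta\sqrt p$.

*Proof of the lower bound in Theorem 2.3, and of Theorem 2.4(A).* Since $\mathcal E(s)\subset\mathcal M(s)$, it suffices in Theorem 2.3 to treat $\mathcal E(s)$. Let $\lambda=s^{1/d}$ and $m=4\lceil N^{1/d}\rceil\lesssim1/\lambda$.

Let $k_0$ be the unit-variance Matérn kernel with spectral density proportional to $(1+\lambda^2|\xi|^2)^{-d}$, and put
$$k_\circ(x,y)=k_0(x,y)+e^{-|x-y|/\lambda}+se^{-|x-y|}+s\min\{1,mx_d,my_d\}.$$
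Each term is a monotone covariance function. The last is a mixture of kernels $\mathbf 1_F\otimes\mathbf 1_F$ over half-spaces. Moreover $k_\circ\le4$, and $k_\circ$ has a nonincreasing radial envelope of integral $O(s)$. Our perturbations will satisfy $|\Delta|\le k_\circ$, so dividing all kernels by one constant restores the required normalization.

Let $\mathsf H$ be the reproducing kernel Hilbert space of $k_\circ$. Since $k_\circ-k_0$ is positive semi-definite, smooth functions supported inside $D$ satisfy
$$\|f\|_{\mathsf H}^2\lesssim s^{-1}\sum_{l\le d}\lambda^{2l}\|\nabla^lf\|_2^2.\tag{4.1}$$
Let $\Delta,\Delta'$ be symmetric and of finite rank, with norms at most $1/2$ in $\mathsf H\otimes\mathsf H$. Then $k_\circ+\Delta$ and $k_\circ+\Delta'$ are covariance functions. By the formula for Gaussian divergence, the laws of their $N$-samples have divergence $O(N\|\Delta-\Delta'\|_{\mathsf H\otimes\mathsf H}^2)$. Below, $\tau>0$ is a small constant.

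*The polynomial term.* Fix a smooth $f$ with $\|f\|_2=1$, supported inside $D\cap\{x_d>1/2\}$. Let $g_\nu$ be rescaled copies of a fixed smooth bump of height one, placed in the $m^{d-1}$ cubes of side $1/m$ that tile $D\cap\{y_d\le1/m\}$. Set
$$g_\epsilon=\sum_\nu\epsilon_\nu g_\nu,\qquad\Delta_\epsilon=\tau s\,(f\otimes g_\epsilon+g_\epsilon\otimes f).$$
For small $\tau$ we have $|\Delta_\epsilon|\le se^{-\sqrt d}\le k_\circ$.

To check monotonicity, differentiate in $y$ along a ray from $x$. The term $\tau s\,g_\epsilon(x)f(y)$ has derivative $O(\tau s)$, which $se^{-|x-y|}$ absorbs. The term $\tau s\,f(x)g_\epsilon(y)$ has derivative $O(\tau sm)$, which vanishes unless $x_d>1/2$ and $y_d<1/m$. In that region, the last term of $k_\circ$ has derivative at most $-sm/(4\sqrt d)$. So $k_\circ+\Delta_\epsilon$ is monotone.

By (4.1), $\|\Delta_\epsilon\|_{\mathsf H\otimes\mathsf H}\lesssim\tau$, and changing one coordinate costs divergence $O(N\tau^2m^{-d})=O(\tau^2)$. Since $\Delta_\epsilon f=\tau sg_\epsilon$, an estimator of the operator yields one of $\tau sg_\epsilon$ with no larger error. Assouad's lemma gives risk $\gtrsim sm^{-1/2}\asymp sN^{-1/(2d)}$.

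*Theorem 2.4(A).* Here monotonicity is not required, so we may use all $m^d/4$ cubes in $D\cap\{y_d\le1/4\}$. The same computation gives risk $\gtrsim s$.

*The logarithmic term.* Divide $D$ into $\lceil4/\lambda\rceil^d$ equal cubes carrying bumps $\varphi_\nu$ of height one. Let
$$\Delta_\nu=\tau\big(1\wedge\sqrt{L/N}\big)\,\varphi_\nu\otimes\varphi_\nu.$$
This kernel is supported where $|x-y|\le\sqrt d\,\lambda$ and has derivatives $O(\tau/\lambda)$. The term $e^{-|x-y|/\lambda}$ therefore keeps $k_\circ+\Delta_\nu$ monotone. By (4.1), the divergences are $O(\tau^2L)$. The logarithm of the number of hypotheses is of order $L$, and they are separated in norm by $\gtrsim\tau s(1\wedge\sqrt{L/N})$. Fano's lemma completes the proof. ∎

*Proof of Theorem 2.4(B).* It suffices to treat $d=2$, since a field can be extended to be constant in the other variables. We work on $[-2,2]^2$, which affects only constants. Let $m=\lceil C\sqrt{L/s}\rceil$, and for $1\le\nu\le m$ define
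$$F_\nu=\Big\{(t,z):0<t\le1,\ \Big|z-\frac{\nu t}m\Big|\le\frac1{5m}\Big\},\qquad F_0=\Big\{(t,z):t\le0,\ |z|\le\frac1{5m}+t\Big\}.$$
The sets $F_0$, $F_\nu$ and $F_\nu\cup F_0$ are convex. Hence, for i.i.d. standard normal $\xi_0,\dots,\xi_m$, the field
$$u=2^{-1/2}\Big(\xi_0\mathbf 1_{F_0}+m^{-1/2}\sum_{\nu=1}^m\xi_\nu(\mathbf 1_{F_\nu}+\epsilon_\nu\mathbf 1_{F_0})\Big)$$
has a monotone covariance $k_\epsilon\le1$.

We have $|F_0|\asymp m^{-2}$ and $|F_\nu\cap F_{\nu'}|\lesssim m^{-1}(1+|\nu-\nu'|)^{-1}$. The Schur test for the Gram matrix gives $\|k_\epsilon\|\lesssim m^{-2}\log m$, so $\|k_\epsilon\|\le s$ when $C$ is large.

Revealing $\xi_1,\dots,\xi_m$ can only increase divergences, and leaves one Gaussian observation on $F_0$. So changing one coordinate of $\epsilon$ costs at most $N/(2m)\le1/2$. On $\{t\ge1/2\}$ the sets $F_\nu$ are disjoint and have area $\asymp1/m$. In that region
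$$k_\epsilon\big(|F_0|^{-1/2}\mathbf 1_{F_0}\big)=\frac{|F_0|^{1/2}}{2m}\sum_\nu\epsilon_\nu\mathbf 1_{F_\nu}.$$
Assouad's lemma gives risk $\gtrsim m^{-2}\asymp s/L$. ∎

## 5 Small Lengthscale Regime

Adding the stochastic errors level by level would lose a factor $L$ in Theorem 2.5. We avoid this loss by telescoping, as in the nonstandard form of [19], and using the dyadic Carleson embedding theorem [20]. That theorem states that if $a_Q\ge0$ and $\sum_{Q\subset R}a_Q\le\Theta^2|R|$ for all dyadic $R$, then $\sum_Qa_Qf_Q^2\le4\Theta^2\|f\|_2^2$, where $f_Q$ is the mean of $f$ on $Q$.

Let $P_j$ average over cubes of level $j$, and put $E=\widehat k-k$. Let $J\lesssim L$ be the least integer $J\ge2$ with $2^{-Jd}\le s^2$. For a near box $S=Q\times Q'$ of level $j\le J$, let $e_S=\|P_{j+i+1}(E\mathbf 1_S)P_{j+i+1}\|$. Summing over these boxes, define
$$\Theta^2=\max_R\frac1{|R|}\sum_{S:\,Q'\subset R}e_S^2\,|Q'|.$$

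**Lemma 5.1.** *Under the assumptions of Theorem 2.5, $\mathbb E\Theta^2\lesssim2^{id}L\sigma^2$.*

*Proof.* Let $p=2^{(i+1)d}\lesssim N$. The function $\psi(x)=x^2\wedge x\sqrt N$ is increasing and superadditive on $[0,\infty)$.

Take kernels $W_S$ with $\|W_S\|_2\le1$ on distinct near boxes of one level, and numbers $x_S\ge0$. Lemma 3.3, applied to $\frac14 3^{-d}\sum_S(x_S\wedge\sqrt N)W_S$, gives
$$\mathbb P\big(\langle E,W_S\rangle\ge\sigma x_S\text{ for all }S\big)\le\exp\Big(-c\sum_S\psi(x_S)\Big).$$
By the standard $1/4$-net argument, $e_S\le2\max\langle E,v\otimes w\rangle$, where the maximum is over at most $81^p$ pairs of unit vectors. Let $U_S=\psi\big((e_S/(2\sigma)-C\sqrt p)_+\big)$ with $C$ large. A union bound over the nets shows that, for every set $\mathcal S$ of near boxes of one level and all $y_S\ge0$,
$$\mathbb P(U_S>y_S\text{ for all }S\in\mathcal S)\le e^{-c\sum y_S}.$$
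Write $e^{cU/2}=1+\int_0^\infty\frac c2e^{cy/2}\mathbf 1_{\{U>y\}}dy$ and expand the product over $S$. This gives $\mathbb E\exp(\frac c2\sum_{\mathcal S}U_S)\le2^{|\mathcal S|}$.

Let $\mathcal S(R,j)$ consist of the near boxes of level $j\le J$ with $Q'\subset R$. For a large constant $C'$, put
$$V=\max_{R,j}\Big(\sum_{\mathcal S(R,j)}U_S-C'|\mathcal S(R,j)|\Big)_+.$$
There are at most $e^{CL}$ nonempty sets $\mathcal S(R,j)$, so a union bound gives $\mathbb EV^2\lesssim L^2$.

We have $e_S^2\lesssim\sigma^2(p+U_S+U_S^2/N)$, and taking $R=Q'$ shows that $U_S\lesssim1+V$. Also, $|\mathcal S(R,j)|\le3^d2^{jd}|R|$, and the weights $2^{-jd}/|R|$ decrease geometrically in $j$. Therefore
$$\Theta^2\lesssim\sigma^2\big[pJ+(J+V)(1+V/N)\big].$$
Take expectations and use $N\ge L$. ∎

*Proof of Theorem 2.5.* We first bound the bias. On a rescaled far box of level $j$, the restriction $T$ of $k$ has amplitude $A_j=2^{-jd}\kappa(2^{-j})$, and $\sum_jA_j\lesssim s$. By (3.1), (3.2) and Lemma 3.1(A),
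$$\|(I-P_i)T\|\lesssim A_j\sum_{n,n'}(nn')^{-1/2}(1\wedge n2^{-i})^{1/2}\lesssim A_j\,i\,2^{-i/2}.$$
The same holds for $T(I-P_i)$. Summing over levels gives $\|\Pi_ik-k\|\lesssim s\,i\,2^{-i/2}$.

We next bound $\Pi_iE$. Since $\mathbb EE(x,y)^2\le2/N$, its part on the near boxes of level $J$ has mean squared $L^2$ norm $O(2^{-Jd}/N)=O(\sigma^2)$.

Let $E_j$ be the restriction of $E$ to the near boxes of level $j$. Put $G_j=P_{j+i+1}E_jP_{j+i+1}$ and $H_j=P_{j+1}-P_j$. The remaining part of $\Pi_iE$ is
$$\sum_{j=1}^JP_{j+i}(E_{j-1}-E_j)P_{j+i}=G_0-P_{J+i}G_JP_{J+i}+\sum_{j=1}^{J-1}H_{j+i}G_j+\sum_{j=1}^{J-1}P_{j+i}G_jH_{j+i}.$$
The first two terms have norm $O(\Theta)$, because $e_S\le\Theta$. For $Q'$ of level $j$,
$$\|P_{j+i+1}f\|_{L^2(Q')}^2=|Q'|f_{Q'}^2+\sum_{l=j}^{j+i}\|H_lf\|_{L^2(Q')}^2.$$
Orthogonality of the $H_j$ and the embedding theorem give
$$\Big\|\sum_jH_{j+i}G_jf\Big\|_2^2\lesssim\sum_j\sum_{S\text{ of level }j}e_S^2\,\|P_{j+i+1}f\|_{L^2(Q')}^2\lesssim i\,\Theta^2\|f\|_2^2.$$
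The adjoint of the last term is $\sum_jH_{j+i}G_jP_{j+i}$, which obeys the same bound. Lemma 5.1 completes the proof. ∎

*Proof of Proposition 2.6.* Constants may depend on $\beta$. Fix $x\ne y$ and write $r=k(x,y)$. The joint density of the vectors $(u_l(x))_l$ and $(u_l(y))_l$ equals $\exp(Nr\widehat k(x,y)/(1-r^2))$ times a function that is even in the second vector. So, given $|\widehat k(x,y)|=t$, the sign of $\widehat k(x,y)$ has mean $\tanh(Nrt/(1-r^2))$. For $r\le1/2$ it follows that
$$\mathbb E\,\widetilde k(x,y)\le2Nr\,\mathbb E\big[\widetilde k(x,y)\widehat k(x,y)\big].$$

Let $\varepsilon^2=\mathbb E\|\widetilde k-k\|^2/\|k\|^2$. Integrate the last inequality over $[0,\frac13]^d\times[\frac23,1]^d$, where $r\asymp\lambda^\beta\asymp\|k\|$. The left side is at least $(c'-\varepsilon)\|k\|$.

On the right side, $\widetilde k\,\widehat k\ge0$ everywhere and $\langle\widetilde k,\widehat k\rangle\le\|\widetilde k\|\operatorname{Tr}\widehat k$. Since $\mathbb E(\operatorname{Tr}\widehat k)^2\le3$, Cauchy–Schwarz gives
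$$c'-\varepsilon\le CN\lambda^\beta(1+\varepsilon).$$
Hence $\varepsilon\ge c'/2$ when $N\lambda^\beta$ is small. ∎

## 6 Conclusions, Discussion, and Future Directions

Monotonicity along rays can replace sparsity as the source of an exponential gain in covariance operator estimation. In the plane it suffices to bound the variance and the row integrals. The estimator $\check k$ is itself a covariance function, so the continuity bound for the Kalman gain used in [1, Section 5] transfers its rate to the ensemble Kalman update.

Three questions remain open. First, we do not know whether Assumption 2.2 can be removed for $d\ge3$. The planar proof uses the fact that lines and points both form two-dimensional families, and in higher dimensions one meets questions of Kakeya type about overlapping tubes. Second, the sharp power of $L$ in Theorem 2.3 is unknown, including whether order $L$ samples suffice on $\mathcal M(s)$ in the plane. Third, optimizing $i$ in Theorem 2.5 gives the exponent $1/(2d+2)$, and it would be useful to reach $1/(2d)$ with a fast estimator.

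## References

1. O. Al-Ghattas, J. Chen, D. Sanz-Alonso, N. Waniorek. Covariance operator estimation: sparsity, lengthscale, and ensemble Kalman filters. arXiv:2310.16933.
2. O. Al-Ghattas, J. Chen, D. Sanz-Alonso, N. Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109.
3. O. Al-Ghattas, D. Sanz-Alonso. Covariance operator estimation via adaptive thresholding. arXiv:2405.18562.
4. P. Bickel, E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.
5. T. Cai, H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.*, 2012.
6. H. Harbrecht, L. Herrmann, K. Kirchner, C. Schwab. Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. arXiv:2103.04424.
7. R. Armstrong, A. Damle, S. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.
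8. D. Malioutov, A. Corum, M. Çetin. Covariance matrix estimation for interest-rate risk modeling via smooth and monotone regularization. *IEEE J. Sel. Top. Signal Process.*, 2016.
9. S. Chatterjee, A. Guntuboyina, B. Sen. On matrix estimation under monotonicity constraints. *Bernoulli*, 2018.
10. P. Rigollet, A. Tsybakov. Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.
11. W. Hackbusch. *Hierarchical Matrices: Algorithms and Analysis.* Springer, 2015.
12. L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 1987.
13. V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
14. F. Natterer. *The Mathematics of Computerized Tomography.* Wiley, 1986.
15. F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 1988.
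16. Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
17. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
18. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
19. G. Beylkin, R. Coifman, V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.*, 1991.
20. F. Nazarov, S. Treil, A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. *J. Amer. Math. Soc.*, 1999.
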